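# Asymptotically Normal State Prices from Noisy Basket Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pricing kernel with $d\ge2$ factors is fitted to noisy basket option prices by least squares, with non-negativity as the only regularization. In the white noise model with sample size $N$, the fitted price of a convex set of states is asymptotically normal and centered at the true price. The rate is $N^{-(d+1)/(4d+6)}$, which improves as factors are added. This is proved for each fixed set when $d=2$ or $d$ is odd, and for a randomly placed set in every dimension.

MSC: 62G20, 60F05, 35R35, 91G20

## 1 Introduction

In a market without arbitrage, a claim that pays $F(x)$ in state $x$ costs
$$\int F(x)\,dP(x),$$
where $P$ is a non-negative measure. Its density $p$ is the pricing kernel. The number $P(D)$ is the state price of the set $D$. For a box, it is an increment of the cumulative pricing kernel.

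Kargin (2003) argued that non-negativity is all the regularization needed to estimate $P$ from noisy option prices. He treated one factor and asked about consistency. Does the principle survive when there are several factors? And can the fitted state prices be given error bars?

There is a reason to be pessimistic. With $d$ factors and $N$ basket quotes, noise overwhelms the kernel at distances below $h=N^{-1/(2d+3)}$. Least squares may therefore misplace the mass lying within $h$ of the boundary of $D$. This suggests an error of order $h$, which deteriorates quickly with $d$.

We show that these errors cancel. If $\widehat P$ is the non-negative least squares estimate and $D$ is a convex body, then
$$N^{\frac{d+1}{4d+6}}\big(\widehat P(D)-P(D)\big)\Rightarrow \mathcal N\Big(0,\;c_d\int_{\partial D}p^{\frac{2d+4}{2d+3}}\,d\sigma\Big).\tag{1}$$
Here $\sigma$ is surface measure and $c_d>0$ depends only on $d$. The exponent is $3/14$ for two factors and $2/9$ for three, and it increases to $1/4$. No tuning parameter or bias correction is used.

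For $d=2$ and all odd $d\ge3$, we prove (1) whenever $p$ is positive and of class $C^\alpha$ near $\partial D$, with $\alpha>(d-1)/2$. Elsewhere $P$ is arbitrary. Below this smoothness no estimator attains the rate uniformly. For a randomly placed $D$, we prove (1) for every $d\ge2$ and every positive continuous kernel.

Why do the errors cancel? The first-order conditions of least squares form an obstacle problem, and non-negativity forces its solution to depend mainly on nearby data. The pricing error of $D$ is then the flux of a weakly dependent random field through $\partial D$. It is a sum of about $h^{1-d}$ terms of size $h^d$.

The closest earlier limit theorem concerns one factor. There the problem is convex regression, and Groeneboom, Jongbloed and Wellner (2001) found a nonstandard limit for the derivative at rate $N^{-1/5}$. Aït-Sahalia and Duarte (2003) smooth the constrained fit to estimate the kernel itself. For several factors, the link between baskets and the Radon transform is explained by d'Aspremont and El Ghaoui (2003). Lim and Zhang (2026) study minimax recovery and pricing from random basket quotes. Gardner, Kiderlen and Milanfar (2006) prove global rates for non-negative least squares with the related cosine transform, and Slawski and Hein (2013) study self-regularization in sparse linear models. I know of no published limit law for the unregularized estimate of a state price with more than one factor.

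Three ideas are borrowed from other subjects. Decay caused by a dense set of zeros is familiar for splines (Hangelbroek, Narcowich and Ward 2010). Surface-order fluctuations and their description as a flux come from Coulomb systems (Martin and Yalcin 1980; Sodin, Wennman and Yakir 2023). The proof that $c_d>0$ uses the averaging over radii of Beck (1987).

Section 2 derives the obstacle problem and Section 3 shows that it is local. Section 4 proves (1). Section 5 treats randomly placed sets and the smoothness threshold, and Section 6 lists what remains open.

## 2 What does least squares solve?

After centering and scaling, the factors lie in the closed unit ball $B\subset\mathbb R^d$, $d\ge2$, and $P$ is a finite non-negative measure on $B$. A basket put with weights $\theta\in S^{d-1}$ and strike $K\in[-1,1]$ costs
$$AP(\theta,K)=\int(K-\theta\cdot x)_+\,dP(x).$$
Weights of both signs are allowed. We give the contracts the measure $\pi(2\pi)^{-d}\,d\theta\,dK$ and write $\|\cdot\|$ for its $L^2$ norm. The observation is
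$$Y=AP+N^{-1/2}W,$$
where $W$ is Gaussian white noise. This is the usual idealization of $N$ evenly spread quotes with independent errors. Constant factors are absorbed in $N$, which need not be an integer. The estimator is
$$\widehat P=\arg\min_{Q\ge0}\ \tfrac12\|AQ\|^2-\langle AQ,Y\rangle,$$
the minimum being over all finite non-negative measures on $B$.

Throughout,
$$s=\frac{d+3}2,\qquad \beta=s+\frac d2,\qquad h=N^{-\frac1{2d+3}},\qquad L=\frac1h,\qquad \mathcal L=(-\Delta)^s .$$
Thus $N^{-1/2}=h^\beta$. For odd $d$, $\mathcal L$ is a differential operator. For even $d$, its kernel away from the origin is a multiple of $|x|^{-d-2s}$. In both cases it acts by duality on functions of at most cubic growth and annihilates cubic polynomials.

We write $H^s$ and $\dot H^{s}$ for the Sobolev and homogeneous Sobolev spaces, $\mu(f)=\int f\,d\mu$, and $f_{(\eta)}=\eta^{-d}f(\cdot/\eta)$. For random variables, $\|\cdot\|_r$ is the $L^r$ norm and sd is the standard deviation. The letter $\delta$ denotes an arbitrarily small positive exponent that may change from line to line, and constants may depend on it. An event is *overwhelming in $R$* if it fails with probability $O(R^{-M})$ for every $M$.

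Extend $W$ to all real strikes. For $x\in\mathbb R^d$ let $F_x(\theta,K)$ be $(K-\theta\cdot x)_+$ if $K\le1$ and $(\theta\cdot x-K)_+$ if $K>1$. For $x\in B$ it vanishes when $|K|>1$. Put $\xi(x)=W(F_x)$. Since $\|F_x-F_y\|\le C|x-y|(1+|x|+|y|)^{1/2}$, the field $\xi$ is continuous and $\Xi=\sup_x|\xi(x)|(1+|x|)^{-3}$ has a Gaussian tail.

**Lemma 1.** *The estimator exists and is unique. The field $\zeta=\mathcal L\xi$ is centered Gaussian with $\mathbb E\zeta(f)^2=\|f\|_{\dot H^s}^2$. There is a continuous function $U$ such that*
$$\widehat P=P+N^{-1/2}\zeta+\mathcal LU\ \text{ on }\mathbb R^d,\qquad U\ge0\ \text{ on }B,\qquad U\widehat P=0 .$$
*If $\epsilon=N^{-1/2}\Xi\le1$, then $|U(x)|\le C\epsilon^{1/2}(1+|x|)^3$, where $C$ depends only on $d$ and a bound for $P(B)$.*

**Proof:** The objective is weakly continuous. It is coercive because $Q(B)\le C\|AQ\|$ for $Q\ge0$. It is strictly convex because put prices determine all one-dimensional projections of $Q$. This gives existence and uniqueness.

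Let $\nu$ have zero mass and zero first moments. The Fourier transform in $K$ of $\int F_x\,d\nu(x)$ is $-t^{-2}\hat\nu(t\theta)$. Plancherel's theorem and polar coordinates give
$$\Big\|\int F_x\,d\nu(x)\Big\|=\|\nu\|_{\dot H^{-s}}.\tag{2}$$
Taking $\nu=\mathcal Lf$ gives the covariance of $\zeta$.

For $a,b\in[-1,1]$, the integral $\int_{-1}^1(K-a)_+(K-b)_+dK$ equals $|a-b|^3/12$ plus a cubic polynomial. Call this expression $G_1(a,b)$ and use it for all real $a$. Set
$$G(x,y)=\pi(2\pi)^{-d}\int G_1(\theta\cdot x,\theta\cdot y)\,d\theta .$$
Then $G$ is $c|x-y|^3$ plus a polynomial of degree at most three. Since $\mathcal L|x|^3$ is a multiple of the Dirac mass, (2) shows that $G$ is a fundamental solution of $\mathcal L$.

Now take $\nu=\widehat P-P$ and $U=\int G(\cdot,y)\,d\nu(y)-N^{-1/2}\xi$. The equation follows. On $B$, the function $U$ is the derivative of the objective, so the first-order conditions are $U\ge0$ and $U\widehat P=0$.

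Comparing $\widehat P$ with $P$ gives $\|A\nu\|^2\le2N^{-1/2}\nu(\xi)\le C\epsilon(1+\|A\nu\|)$, and hence $\|A\nu\|\le C\epsilon^{1/2}$. Put-call parity,
$$A\nu(\theta,K)-A\nu(-\theta,-K)=\int(K-\theta\cdot y)\,d\nu(y),$$
bounds the mass and first moments of $\nu$ by $C\|A\nu\|$. By Taylor's formula, $G_1(a,\cdot)$ is an affine function plus a mixture of puts, with coefficients bounded by $C(1+|a|)^3$. The bound on $U$ follows. QED.

We now measure distances in units of $h$. Put $\hat\mu(\cdot)=h^{-d}\widehat P(h\,\cdot)$ and $\hat u=h^{-2s}U(h\,\cdot)$. The rescaled noise $N^{-1/2}\zeta(h\,\cdot)$ has the law of $\zeta$, and from now on we call it $\zeta$. Wherever $P$ has density $p$ inside $B$,
$$\hat\mu=p(h\,\cdot)+\zeta+\mathcal L\hat u,\qquad \hat\mu\ge0,\quad\hat u\ge0,\quad\hat u\hat\mu=0 .$$
With probability overwhelming in $L$,
$$|\hat u(y)|\le L^{2s-\beta/2+\delta}(1+|y|/L)^3\quad\text{for all }y.\tag{3}$$

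## 3 The fit is determined locally.

Call $(\mu,u)$ a *solution with data $T$* on an open set if $u$ is continuous on $\mathbb R^d$ with at most cubic growth, and on that set $\mu$ is a Radon measure and
$$\mu=T+\mathcal Lu,\qquad\mu\ge0,\qquad u\ge0,\qquad u\mu=0 .$$

Let $\kappa>3$. If $d$ is even we also require $\kappa<2s$. If $d$ is odd, $\kappa$ may be arbitrarily large. Constants may depend on $\kappa$. Define
$$[v]_{x,r}=\sup_y|v(y)|\,(1+|y-x|/r)^{-\kappa}.$$
The distance between two solutions near $x$ is
$$\rho_x=[u-u']_{x,1}+\sup\big\{|(\mu-\mu')(f)|:\ f\in C_c^\infty(B(x,3)),\ \|f\|_{H^s}\le1\big\}.$$

**Theorem 1.** *Fix $0<c_*<C_*$, and let $q,q'$ be Borel functions from $\mathbb R^d$ to $[c_*,C_*]$. The following statements hold uniformly in $q,q'$ and $x$.*

*(a) Almost surely there is exactly one solution $(\mu_q,u_q)$ on $\mathbb R^d$ with data $q+\zeta$. All moments of $\sup_{B(x,1)}u_q$ and $\mu_q(B(x,1))$ are bounded.*

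*(b) Let $\zeta'$ have the law of $\zeta$, and let $R\ge1$. Suppose that $q+\zeta$ and $q'+\zeta'$ differ on $B(x,R)$ by a bounded function $e$, extended by zero. Then the two solutions satisfy*
$$\|\rho_x\|_2\le CR^\delta\big(\|[e]_{x,1}\|_2+R^{-\kappa}\big).$$

*(c) Fix $c>0$. If the rescaled $P$ has density $q$ on $B(x,cL)\subset B(0,L)$, then with probability overwhelming in $L$ the distance between $(\hat\mu,\hat u)$ and $(\mu_q,u_q)$ satisfies*
$$\rho_x\le L^{2s-\beta/2-\kappa+\delta}.$$

The proof rests on three deterministic lemmas. The first is an interior energy estimate.

**Lemma 2.** *Let $v$ be continuous with at most cubic growth, and let $\mathcal Lv$ be a Radon measure on $B(x,2r)$. Put $I=\int_{B(x,2r)}(v\mathcal Lv)_+$. Then*
$$\|v(x+r\,\cdot)\|_{H^s(B(0,1))}+r\sup_{B(x,r)}|\nabla v|\le C\big([v]_{x,r}+(r^3I)^{1/2}\big).$$

**Proof:** Since $2s-d=3$, scaling reduces the claim to $x=0$, $r=1$ and $[v]_{0,1}+I^{1/2}=1$. Multiply $v$ by a cutoff equal to one on $B(0,3)$. This changes $\mathcal Lv$ on $B(0,2)$ by a bounded function, which is zero for odd $d$. So we may assume that $v$ is bounded and supported in $B(0,4)$. Measures belong locally to $H^{-s}$, so elliptic regularity gives $v\in H^s_{\rm loc}(B(0,2))$.

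Let $1\le a<b\le3/2$. Take a cutoff $\phi$ equal to one on $B(0,a)$. Take a second cutoff $\tilde\phi$, supported in $B(0,b)$ and equal to one within $(b-a)/3$ of the support of $\phi$. Then
$$\langle\phi v,\mathcal L(\phi v)\rangle=\langle\phi^2v,\mathcal Lv\rangle+\langle\phi v,(\mathcal L\phi-\phi\mathcal L)(\tilde\phi v)\rangle-\langle\phi^2v,\mathcal L((1-\tilde\phi)v)\rangle .$$
The first term is at most $C$ and the last is at most $C(b-a)^{-C}$ in absolute value. The commutator has Fourier kernel proportional to $\hat\phi(k-k')(|k|^{2s}-|k'|^{2s})$. It therefore maps $H^{s-1}$ to $H^{-s}$ with norm at most $C(b-a)^{-C}$. Interpolating $H^{s-1}$ between $L^2$ and $H^s$ and using Young's inequality, we obtain
$$\|v\|_{H^s(B(0,a))}\le\tfrac12\|v\|_{H^s(B(0,b))}+C(b-a)^{-C}.$$
Iteration along radii whose gaps decrease geometrically, with ratio close to one, gives $\|v\|_{H^s(B(0,1))}\le C$. Finally $H^s\subset C^1$, because $s>d/2+1$. QED.

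The next lemma turns a crude bound at a large scale $R$ into a bound at the scale $\ell$ of the noise.

**Lemma 3.** *There is $\varepsilon>0$ with the following property. Let $\ell\le R$, and let $(\mu,u)$ be a solution on $B(x,R)$ with data $f+\mathcal Lb$, where $b$ is continuous. Suppose that $c_*/2\le f\le2C_*$ and $|b|\le\varepsilon\ell^{2s}$ on this ball. Suppose also that $w=u+b$ satisfies $|w(y)|\le\varepsilon R^{2s}(1+|y-x|/R)^3$ everywhere. Then $u(x)\le C\ell^{2s}$ and $\mu(B(x,\ell))>0$.*

**Proof:** Put $r_j=8^{-j}R$, $m_j=\sup_{B(x,r_j)}|w|$, $a_j=m_jr_j^{-2s}$ and $\lambda=\varepsilon\ell^{2s}$. We claim that there is $\varepsilon_1>0$, independent of $\varepsilon$, such that $\varepsilon+a_0+\dots+a_j\le\varepsilon_1$ implies
$$a_{j+1}\le\tfrac12a_j+C\lambda r_j^{-2s},\qquad\mu(B(x,r_{j+1}))>0.\tag{4}$$

Let $w_0$ be $w$ times a cutoff that is supported in $B(x,r_j)$ and equals one on $B(x,r_j/2)$. On $B(x,r_j/4)$, summation over annuli gives $|\mathcal L(w-w_0)|\le C\varepsilon_1$. Hence on that ball
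$$\mu=f_0+\mathcal Lw_0,\qquad c_*/4\le f_0\le3C_* .$$
If $m_j=0$, the claim follows. Otherwise test this equation against a non-negative bump of unit mass and radius $t$. The term $\mathcal Lw_0$ contributes at most $Cm_jt^{-2s}$. Set $t_0=C_0m_j^{1/(2s)}$ with $C_0$ large. Then each ball of radius $t\ge t_0$ inside $B(x,r_j/4)$ has positive mass, and the concentric ball of radius $t/2$ has mass at most $Ct^d$.

Let $y\in B(x,r_{j+1})$ and $r=\Gamma t_0$, where $\Gamma$ is a large constant. If $\varepsilon_1$ is small in terms of $\Gamma$, then $4r\le r_j/8$. This gives the second part of (4). On $B(y,2r)$,
$$w_0\mathcal Lw_0=(u+b)(\mu-f_0)\le\lambda(\mu+f_0),$$
so Lemma 2 applies to $w_0$ with $I\le C\lambda r^d$. Within $t_0$ of $y$ there is a point of the support of $\mu$, and there $|w|\le\lambda$. Consequently
$$|w(y)|\le\lambda+\frac C\Gamma\big(m_j+(\lambda r^{2s})^{1/2}\big)\le\frac{C'}\Gamma m_j+C_\Gamma\lambda .$$
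Choosing $\Gamma$ with $C'/\Gamma\le8^{-2s}/2$ proves (4).

As long as $r_j\ge\ell$, summing (4) gives $a_0+\dots+a_{j+1}\le C\varepsilon$. For small $\varepsilon$, induction therefore reaches the last $j$ with $r_j\ge\ell$. Both conclusions follow at that scale. QED.

**Lemma 4.** *Consider two solutions on $B(x,R)$ whose data differ by a bounded function $e$, extended by zero. Let $1\le\ell\le c_0R$, with $c_0$ a small constant. Suppose that both measures charge $B(y,\ell)$ for every $y\in B(x,R/2)$, and that $|u-u'|(y)\le M(1+|y-x|/R)^3$ everywhere. Then*
$$\rho_x\le C\ell^C\big([e]_{x,1}+MR^{-\kappa}\big).$$

**Proof:** The function $v=u-u'$ is non-positive on the support of $\mu$ and non-negative on the support of $\mu'$. Thus it has a zero in each of the balls $B(y,\ell)$, and
$$v\mathcal Lv=v(\mu-\mu'-e)\le|v||e|.$$
Apply Lemma 2 with $r=\Gamma\ell\le R/4$. For a large constant $\Gamma$ it gives
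$$|v(y)|\le\tfrac12\big([v]_{y,r}+r^{2s}[e]_{y,r}\big),\qquad y\in B(x,R/2).$$
By the triangle inequality, $(1+|y-x|/r)^{-\kappa}[v]_{y,r}\le[v]_{x,r}$, and likewise for $e$. Outside $B(x,R/2)$ we use the growth assumption. Taking the weighted supremum over $y$ yields
$$[v]_{x,r}\le\tfrac12[v]_{x,r}+r^{2s}[e]_{x,r}+CM(r/R)^\kappa .$$
Since $[e]_{x,r}\le r^\kappa[e]_{x,1}$, this bounds $[v]_{x,1}$ as required. Lemma 2 with $r=4$ now bounds $v$ in $H^s(B(x,4))$. The identity $\mu-\mu'=e+\mathcal Lv$ then bounds the second part of $\rho_x$. QED.

**Proof of Theorem 1:** Let $\omega$ be a radial Schwartz function with $\hat\omega=1$ near zero. Decompose $\zeta=\omega_{(\ell)}*\zeta+\mathcal Lb$, where $b=\mathcal L^{-1}(\zeta-\omega_{(\ell)}*\zeta)$. Both $\omega_{(\ell)}*\zeta$ and $b$ are continuous stationary Gaussian fields. In law they are dilations by $\ell$ of fixed fields, multiplied by $\ell^{-\beta}$ and $\ell^{3/2}$ respectively.

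Take $\ell=R^\delta$. By Gaussian tail bounds, with probability overwhelming in $R$ we have $|\omega_{(\ell)}*\zeta|\le c_*/2$ on $B(x,R)$ and $|b(y)|\le\ell^2(1+|y-x|/R)$ everywhere. On this event, for large $R$, Lemma 3 gives the following statement.

$(*)$ Suppose a solution on $B(x,R)$ with data $q+\zeta$ obeys $|u(y)|\le R^{2s-1}(1+|y-x|/R)^3$. Then $u(y)\le C\ell^{2s}$ and $\mu(B(y,\ell))>0$ for all $y\in B(x,R/2)$.

*Uniqueness.* Almost surely, any two solutions on $\mathbb R^d$ satisfy $(*)$ for all large dyadic $R$. Lemma 4 gives $\rho_0=O(R^{3-\kappa+\delta})\to0$.

*Existence.* For dyadic $L$, let $(\mu^L,u^L)$ be the rescaled least squares solution for the true density $q$ on $B(0,L)$. Realize all of them with the same $\zeta$. Since $\beta/2>1$, the bound (3) allows us to use $(*)$. Take $\kappa$ slightly below $2s$. With overwhelming probability, Lemma 4 gives $[u^L-u^{2L}]_{x,1}\le1/L$ for all $|x|\le L/4$.

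Hence $u^L$ converges almost surely in the norm $[\cdot]_{0,1}$, and by the equation $\mu^L$ converges vaguely. The equation, the inequalities and $u\mu=0$ pass to the limit. With probability overwhelming in $L$, the limit is at most $L^\delta$ on $B(0,L/4)$. This gives the growth condition and the moments of $u_q$ near zero.

Two copies of the solution that are conditionally independent given $\zeta$ must coincide. So the solution is a measurable function of the data. By uniqueness it commutes with rigid motions, which gives the moment bounds at every $x$. Those of $\mu_q$ follow by testing the equation against a bump. This proves (a).

By (a), $|u_q(y)|\le R^\delta(1+|y-x|/R)$ for all $y$, with overwhelming probability. Thus (b) follows from $(*)$ and Lemma 4. On the exceptional event, and for bounded $R$, we use the moment bounds. Part (c) follows in the same way, with $R=cL$ and $M$ supplied by (3). QED.

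## 4 Fitted state prices are asymptotically normal.

**Theorem 2.** *Let $d=2$, or let $d\ge3$ be odd. Let $D$ be a convex body in the interior of $B$. Suppose that in a neighborhood of $\partial D$ the measure $P$ has a positive density $p\in C^\alpha$, with $\alpha>(d-1)/2$. Then (1) holds, with a constant $c_d\in(0,\infty)$ that depends only on $d$.*

We first write the error as a flux. Shrink the neighborhood and extend $p$ to $\mathbb R^d$ with the same regularity, uniformly, and with values between two positive constants. Put
$$q=p(h\,\cdot),\qquad(\mu,u)=(\mu_q,u_q),\qquad g=1_{LD},\qquad n=L^{d-1}.$$
Let $\hat\nu$ be the rescaled $\widehat P-P$. The left side of (1) is $n^{-1/2}\hat\nu(g)$.

A grid of cubes of diameter one cuts the surface $\Sigma=\partial(LD)$ into $O(n)$ pieces $\Sigma_i$. Choose $x_i\in\Sigma_i$. By convexity, the part of $\Sigma$ in a ball of radius $r$ has area at most $Cr^{d-1}$. For $\eta\le r$ it is covered by $C(r/\eta)^{d-1}$ balls of radius $\eta$.

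Fix a radial $\chi\in C_c^\infty(B(0,1/2))$ with $\hat\chi(k)=1+O(|k|^{d+2})$, and let $\psi=\chi*\chi$. For dyadic $\eta\le1$ define
$$g_\eta=g*\psi_{(\eta)},\qquad V_\eta=\nabla\Delta^{-1}\psi_{(\eta)},\qquad J_\eta=V_\eta*\zeta+(\mathcal LV_\eta)*u .$$
With $\mathbf n$ the outer normal, the divergence theorem gives $g_\eta(y)=\int_\Sigma\mathbf n(x)\cdot V_\eta(x-y)\,d\sigma(x)$. Therefore
$$X_\eta:=(\mu-q)(g_\eta)=\zeta(g_\eta)+\int u\,\mathcal Lg_\eta=\int_\Sigma\mathbf n\cdot J_\eta\,d\sigma.\tag{5}$$

Next we measure dependence. The law of $\zeta$ can be realized by a white noise $W_0$ on $\mathbb R^d$. For even $d$ take $\zeta=(-\Delta)^{s/2}W_0$. For odd $d$ let $W_0$ have independent components and take $\zeta=\sum\partial_{i_1}\cdots\partial_{i_s}W_0^{i_1\dots i_s}$.

Resample $W_0$ outside $B(x,2R)$. For odd $d$ this leaves $\zeta$ unchanged on $B(x,R)$. For even $d$ it adds a smooth function there, whose supremum has $L^2$ norm $CR^{-\beta}$ by scaling. Theorem 1(b) shows that the original and resampled solutions satisfy
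$$\|\rho_x\|_2\le\begin{cases}CR^{-\beta+\delta},&d\text{ even},\ \kappa\ge\beta,\\ CR^{-\kappa+\delta},&d\text{ odd}.\end{cases}\tag{6}$$

Given variables $Z_i$, let $Z_i^R$ be the conditional expectation of $Z_i$ given $W_0$ on $B(x_i,2R)$. The norm $\|Z_i-Z_i^R\|_2$ is at most the $L^2$ change of $Z_i$ under resampling. If $\|Z_i\|_2\le\epsilon(1)$ and $\|Z_i-Z_i^R\|_2\le\epsilon(R)$, then
$$\operatorname{sd}\Big(\sum_iZ_i\Big)\le C\sqrt n\sum_{R=1,2,4,\dots}R^{(d-1)/2}\epsilon(R).\tag{7}$$
Indeed, each increment $Z_i^{2R}-Z_i^R$ is independent of all but $CR^{d-1}$ of the others, and we can telescope. The same bound holds for $\sum_i(Z_i-Z_i^{R_0})$, with the sum restricted to $R\ge R_0$.

The next two lemmas hold for every $d\ge2$. They need only uniform continuity of the extended $p$ in place of $C^\alpha$ regularity.

**Lemma 5.** *Fix $\eta$. There is a function $\tau_\eta\ge0$, independent of $D$ and $p$, such that*
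$$n^{-1}\operatorname{Var}X_\eta\to\int_{\partial D}\tau_\eta(p)\,d\sigma,$$
*and $n^{-1/2}(X_\eta-\mathbb EX_\eta)$ converges to the centered normal law with this variance. Moreover, $\hat\nu(g_\eta)-X_\eta=o_P(\sqrt n)$.*

**Proof:** Constants here may depend on $\eta$. Take $\kappa=2s-1-\delta$, which exceeds $\beta$. Since $|\mathcal LV_\eta(y)|\le C(1+|y|)^{1-d-2s}$, we have
$$|(\mathcal LV_\eta)*v(x)|\le C[v]_{x,1}.\tag{8}$$
The field $V_\eta*\zeta$ is a convolution of $W_0$ with a kernel of size $O((1+|y|)^{1-d-s})$. Together with (6) and (8), this shows that resampling changes $J_\eta(x)$ by $O(R^{1-\beta})$ in $L^2$. All moments of $J_\eta(x)$ are bounded. Its covariances are thus $O((1+|x-y|)^{1-\beta})$. This bound is uniformly integrable over $\Sigma$, because $\beta-1>d-1$.

Let $J^t_\eta$ be the field for the constant density $t$. It is stationary and isotropic. For a unit vector $\mathbf e$ define
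$$\tau_\eta(t)=\int_{\mathbf e^\perp}\operatorname{Cov}\big(\mathbf e\cdot J_\eta^t(0),\ \mathbf e\cdot J_\eta^t(z)\big)\,dz .$$
For almost every $x\in\partial D$, the surface $\Sigma-Lx$ converges locally to a hyperplane, together with its normals. Near $Lx$, Theorem 1(b) and (8) give $J_\eta-J_\eta^{p(x)}\to0$ in $L^2$. Dominated convergence in the double integral for the variance of (5) proves the first claim.

Put $Z_i=\int_{\Sigma_i}\mathbf n\cdot J_\eta\,d\sigma$. By (7), replacing $Z_i$ with $Z_i^{R_0}$ changes $n^{-1/2}\sum Z_i$ in $L^2$ by an amount that tends to zero as $R_0\to\infty$, uniformly in $L$. The $O(n)$ variables $Z_i^{R_0}$ have bounded third moments and a dependency graph of bounded degree. A standardized sum of this kind is asymptotically normal if its variance is at least a constant times $n$ (Chen and Shao 2004). If the limiting variance is zero there is nothing to prove. This gives the second claim.

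Finally, $\hat\nu(g_\eta)$ is given by (5) with $\hat u$ in place of $u$. By (8) and Theorem 1(c), the difference is $O_P(nL^{1-\beta/2+\delta})=O_P(\sqrt n\,L^{-1/4+\delta})$. QED.

**Lemma 6.** *As $\eta\to0$, $\tau_\eta(t)\to c_d\,t^{(2d+4)/(2d+3)}$ locally uniformly in $t>0$, where $0<c_d<\infty$.*

**Proof:** Take $q\equiv t$ and let $D$ be a ball. The stationary random measure $\mu_t$ has a spectral measure $\Pi$, with $\operatorname{Var}\mu_t(f)=\int|\hat f|^2d\Pi$. Testing against modulated bumps and using Theorem 1(a) shows that $\Pi$ gives bounded mass to all unit balls. We have $|\hat g(k)|^2\le Cn|k|^{-d-1}$ and
$$|k|^{-d-1}|1-\hat\psi(\eta k)|^2\le C\min(\eta^{d+1},|k|^{-d-1}).\tag{9}$$
Summing over unit cubes in $k$ gives $\operatorname{Var}\mu_t(g-g_\eta)\le Cn\eta$. By Lemma 5, $\operatorname{Var}\mu_t(LD)/\sigma(\Sigma)$ therefore has a finite limit $\tau(t)$, and $|\tau_\eta^{1/2}-\tau^{1/2}|\le C\eta^{1/2}$.

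Let $a=t^{-1/\beta}$. By scaling and uniqueness, $\mu_t(\cdot)$ has the law of $ta^d\mu_1(\cdot/a)$. Hence $\tau(t)=t^2a^{d+1}\tau(1)$, which is the stated formula with $c_d=\tau(1)$.

For $k\ne0$, the asymptotics of Bessel functions show that the average of $|\hat g(k)|^2/n$ over $L\in[L_0,2L_0]$ tends to a positive multiple of $|k|^{-d-1}$. Fatou's lemma gives
$$\tau(1)\ge c\int_{k\ne0}|k|^{-d-1}d\Pi .$$
If this integral vanished, $\mu_1$ would almost surely be a multiple of Lebesgue measure, and a nonzero one by $(*)$. Then $u_1=0$ and $\zeta$ would be constant, which is false. QED.

It remains to control the mean and the scales below $\eta$. We return to the assumptions of Theorem 2. Decreasing $\alpha$, assume $\alpha\le(d-1)/2+1/10$. Let $\eta_0$ be the dyadic number in $(h^\alpha/2,h^\alpha]$.

**Lemma 7.** *For all $x$ and all dyadic $\eta\in[\eta_0,1]$,*
$$\mathbb E\mu(B(x,\eta))\le C\eta^d,\qquad|\mathbb EJ_{\eta_0}(x)|\le Ch^{\alpha-\delta}.$$

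**Proof:** The idea is that a translation changes $q$ very little, and the nearby part of this change can be absorbed into the noise.

Put $m(\eta)=1+\eta^{-d}\sup_x\mathbb E\mu(B(x,\eta))$. Fix $x$ and $f\in C_c^\infty(B(0,1))$. Let $\Phi(q)$ denote either $f_{(\eta)}*\mu_q(x)$ or $u_q(x)$, taking $\eta=1$ in the second case. The mean of the same quantity at $x+z$ is
$$\Psi(z)=\mathbb E\Phi(q(\cdot+z)).$$
Let $\gamma=\alpha$. For odd $d$ we also allow $\gamma=1/2$. We claim that on $|z|\le\eta$ the function $\Psi$ differs from a polynomial of degree less than $\gamma$ by at most
$$Ch^{\gamma-\delta}\eta^{-a}m(\eta),\qquad\text{where }a=0\text{ for odd }d,\quad a=\tfrac{16}{17}\text{ for }d=2.\tag{10}$$

Take $R=h^{-\delta}$ for odd $d$, and $R=\eta^{-7/17}$ for $d=2$. Let $e_z$ equal $q(\cdot+z)-q$ on $B(x,R)$ and zero outside $B(x,2R)$. On the annulus let it be the affine function that makes the mass and first moments of $e_z$ vanish. With $\alpha_1=\min(\alpha,1)$,
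$$\|e_z\|_\infty\le C(h\eta)^{\alpha_1},\qquad\|e_z\|_{\dot H^{-s}}\le CR^\beta(h\eta)^{\alpha_1}\le C .$$
The norm is finite because $\hat e_z(k)=O(|k|^2)$, and the factor $R^\beta$ comes from scaling. The construction is linear. Hence $e_z$, as an $\dot H^{-s}$-valued function of $hz$, has $C^\gamma$ norm at most $CR^\beta$.

The densities $q(\cdot+z)$ and $q+e_z$ agree on $B(x,R)$, and $\|f_{(\eta)}\|_{H^s}\le C\eta^{-\beta}$. Theorem 1(b), applied at radius $L$, gives
$$|\Psi(z)-\mathbb E\Phi(q+e_z)|\le Ch^{-\delta}\eta^{-\beta}\big((h\eta)^{\alpha_1}R^{-\kappa}+h^\kappa\big).\tag{11}$$

The solution is a function of the data, so the Cameron–Martin formula gives
$$\mathbb E\Phi(q+e_z)=\mathbb E[\Phi(q)\,\mathcal E(e_z)],\qquad\mathcal E(e)=\exp\big(\zeta(\mathcal L^{-1}e)-\tfrac12\|e\|^2_{\dot H^{-s}}\big).$$
For each finite $r$, the map $\mathcal E:\dot H^{-s}\to L^r$ is smooth, with derivatives bounded on bounded sets. Thus $\mathcal E(e_z)$ is a polynomial in $z$ of degree less than $\gamma$, plus a remainder of $L^r$ norm at most $CR^{\beta\lceil\gamma\rceil}(h\eta)^\gamma$.

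We have $\|\Phi(q)\|_1\le Cm(\eta)$ and $\|\Phi(q)\|_2\le C\eta^{-d}$. For large $r$, interpolation bounds the norm of $\Phi(q)$ with the conjugate exponent by $Ch^{-\delta}m(\eta)$. The remainder therefore contributes at most
$$Ch^{-\delta}m(\eta)\,R^{\beta\lceil\gamma\rceil}(h\eta)^\gamma.\tag{12}$$

For odd $d$, a large $\kappa$ makes (11) negligible, and (12) gives (10). For $d=2$ we have $\beta=7/2$ and take $\kappa=5-\delta$. Then $R^\beta=\eta^{-\beta}R^{-5}=\eta^{-49/34}$, and the term $h^\kappa$ is negligible. Since $\alpha-49/34>-16/17$, we again obtain (10).

To bound $m$, use (10) with $\gamma<1$. It says that $\Psi$ oscillates by at most $Ch^cm(\eta)$ on $|z|\le\eta$, for some $c>0$. Let $\chi^+$ be a non-negative radial bump of unit mass in $B(0,1/2)$, and let $\psi^+=\chi^+*\chi^+$. Then
$$\psi^+_{(\eta/2)}-\psi^+_{(\eta)}=(\chi^+_{(1/2)}-\chi^+)_{(\eta)}*(\chi^+_{(1/2)}+\chi^+)_{(\eta)}.\tag{13}$$
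The first factor has integral zero. Taking $f=\chi^+_{(1/2)}+\chi^+$, we see that the convolution of (13) with $\mathbb E\mu$ is bounded by $Ch^cm(\eta)$. Also $m(\eta)\le1+C\|\psi^+_{(\eta)}*\mathbb E\mu\|_\infty$. Telescoping shows that the finite number $m^*=\max_{\eta\ge\eta_0}m(\eta)$ satisfies
$$m^*\le C+Ch^c\log(1/h)\,m^* .$$
Hence $m^*\le C$, which is the first assertion.

For the second, write
$$\mathbb EJ_{\eta_0}=(\mathcal LV_1)*\mathbb Eu+\sum_{\eta_0<\eta\le1}(V_{\eta/2}-V_\eta)*(\mathbb E\mu-q).$$
The factorization (13), with $\chi$ in place of $\chi^+$, gives $V_{\eta/2}-V_\eta=\eta\,\Theta_{(\eta)}*f_{(\eta)}$. Here $f=\chi_{(1/2)}+\chi$ and $\Theta=\nabla\Delta^{-1}(\chi_{(1/2)}-\chi)$. By Newton's theorem on radial charges, $\Theta$ is supported in $B(0,1/2)$. Its moments up to order $d$ vanish. By (10) and Taylor's formula for $q$, the term with index $\eta$ is at most $Ch^{\alpha-\delta}\eta^{1-a}$. These bounds are summable.

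For odd $d$, the kernel $\mathcal LV_1=-\nabla(-\Delta)^{s-1}\psi$ is supported in the unit ball and annihilates polynomials of degree at most $d$. So (10) for $\mathbb Eu$ bounds the remaining term. For $d=2$, this kernel has integral zero and a finite first absolute moment. It suffices to note that (10) gives $|\mathbb Eu(x+z)-\mathbb Eu(x)|\le Ch^{\alpha-\delta}(1+|z|)$. QED.

**Proof of Theorem 2:** For dyadic $\eta\in(\eta_0,1]$ put
$$\varphi_{i,\eta}(y)=\int_{\Sigma_i}\mathbf n(x)\cdot(V_{\eta/2}-V_\eta)(x-y)\,d\sigma(x).$$
These functions sum over $i$ to $g_{\eta/2}-g_\eta$. Each is supported within $\eta$ of $\Sigma_i$, and its derivatives of order $j\ge0$ are $O(\eta^{-j})$. Hence
$$\|\varphi_{i,\eta}\|_{H^s}\le C\eta^{1/2-s}.$$
Lemma 7 gives $\|\mu(\varphi_{i,\eta})\|_1\le C\eta$. Interpolation with high moments gives $\|\mu(\varphi_{i,\eta})\|_2\le C\eta^{1/2-\delta}$.

Now apply (6) and (7). For $d=2$ the sum in (7) is at most
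$$C\sum_RR^{1/2}\min\big(\eta^{1/2-\delta},\ \eta^{-2}R^{-7/2+\delta}\big)\le C\eta^{1/7-\delta},$$
as we see by splitting at $R=\eta^{-5/7}$. For odd $d$, split at $R=\eta^{-\delta}$ and take $\kappa$ large to get $C\eta^{1/2-\delta}$. Summing over scales, in both cases
$$\operatorname{sd}(X_{\eta_0}-X_\eta)\le C\sqrt n\,\eta^{1/8}.\tag{14}$$
By Lemma 7 and $\alpha>(d-1)/2$,
$$|\mathbb EX_{\eta_0}|\le Cnh^{\alpha-\delta}=o(\sqrt n).\tag{15}$$

Next we compare with the estimator:
$$\hat\nu(g)-X_{\eta_0}=\big(\hat\nu(g_1)-X_1\big)+\sum_{\eta>\eta_0}\sum_i(\hat\mu-\mu)(\varphi_{i,\eta})+\hat\nu(g-g_{\eta_0}).$$
The first term is $o_P(\sqrt n)$ by Lemma 5. By Theorem 1(c), the second is
$$O_P\big(n\,\eta_0^{1/2-s}L^{2s-\beta/2-\kappa+\delta}\big).\tag{16}$$
For odd $d$ this is negligible when $\kappa$ is large. For $d=2$ and $\kappa=5-\delta$ it is $O_P(L^{2\alpha-3/4+\delta})=o_P(\sqrt n)$, because $\alpha\le3/5$.

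The function $g-g_{\eta_0}$ is bounded and supported within $\eta_0$ of $\Sigma$. Its absolute value is dominated by a constant times a sum of mollified indicators of the $2\eta_0$-neighborhoods of the $\Sigma_i$. Each has $H^s$ norm $O(\eta_0^{1/2-s})$. Replacing $\hat\mu$ by $\mu$ on these functions costs (16) again. By Lemma 7, their total integral against $\mu+q$ has mean $O(n\eta_0)=o(\sqrt n)$.

Thus $\hat\nu(g)=X_{\eta_0}+o_P(\sqrt n)$. Combine (14), (15) and Lemma 5, and let first $N\to\infty$ and then $\eta\to0$. Lemma 6 identifies the limiting variance. QED.

The variance can be estimated from the fit itself, which yields confidence intervals.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\hat p=\widehat P*\psi^+_{(b)}$ with $b=h^{1/4}$. Then*
$$\frac{N^{(d+1)/(4d+6)}\big(\widehat P(D)-P(D)\big)}{\big(c_d\int_{\partial D}\hat p^{\,(2d+4)/(2d+3)}\,d\sigma\big)^{1/2}}\Rightarrow\mathcal N(0,1).$$

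**Proof:** By Lemma 1, $\hat p-P*\psi^+_{(b)}=(\mathcal L\psi^+_{(b)})*(U+N^{-1/2}\xi)$. On $B$ this is uniformly $O_P(h^{\beta/2}b^{-2s})=O_P(h^{d/4})$. So $\hat p\to p$ uniformly on $\partial D$, in probability. QED.

## 5 How much smoothness is needed?

Smoothness and the restriction on $d$ were used to rule out errors that line up with one particular boundary. For a typical boundary neither is needed.

**Theorem 3.** *Let $d\ge2$ be arbitrary, and let $P$ have a positive continuous density on an open set $O\subset B$. Let $D$ be the image of a fixed convex body $D_0$ under a random rigid motion. Assume that the motion is independent of the data, that its law is absolutely continuous with respect to Haar measure, and that $D\subset O$ almost surely. Then the left side of (1), divided by the standard deviation on its right side, converges in law to $\mathcal N(0,1)$.*

**Proof:** After discarding an event of small probability, we may assume that the motion has a bounded density and that $D$ stays in a compact set $O_0\subset O$. Extend $p$ from a neighborhood of $O_0$ and use the notation of Section 4.

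Brandolini, Hofmann and Iosevich (2003) proved that every convex body satisfies $\int_{S^{d-1}}|\hat1_{D_0}(t\theta)|^2d\theta\le Ct^{-d-1}$. Write $\mathbb E_D$ for the average over the motion. By Plancherel's theorem, every finite signed measure $\lambda$ then satisfies
$$\mathbb E_D\,\lambda(g)^2\le CL^{-1}\int|\hat\lambda(k)|^2|k|^{-d-1}dk.\tag{17}$$

Let $\nu_0$ be the restriction of $\hat\nu$ to the unit neighborhood of $LO_0$. The integral of $|\hat\nu_0|^2$, the squared Fourier transform of $\nu_0$, over any unit ball is at most $C\sum_Q|\nu_0|(Q)^2$, where $Q$ runs over unit cubes. This sum is $O_P(L^d)$ by Theorem 1(a) and (c). Apply (17) to $\nu_0-\psi_{(\eta)}*\nu_0$ and use (9). We obtain
$$\mathbb E_D\,\hat\nu(g-g_\eta)^2\le\eta\,n\,O_P(1),$$
where the last factor does not depend on $\eta$.

Now fix $\eta$. Given $D$, we have $\mathbb EX_\eta=\int(\mathbb Eu)\,\mathcal Lg_\eta$. Let $\bar u$ be $\mathbb Eu$ times a cutoff at scale $L$ that equals one on $B(0,2L)$. Replacing $\mathbb Eu$ by $\bar u$ changes the integral by $O(L^{d-2s})=o(1)$.

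Apply (17) to $\lambda=(\mathcal L\psi_{(\eta)})*\bar u$. The resulting Fourier weight $|k|^{d+5}|\hat\psi(\eta k)|^2$ is at most $C_\eta\int_{|z|\le1}|e^{ik\cdot z}-1|^2dz$. Hence
$$\mathbb E_D(\mathbb EX_\eta)^2\le C_\eta L^{-1}\sup_{|z|\le1}\int|\bar u(x+z)-\bar u(x)|^2dx+o(1).$$
By Theorem 1(b) and uniform continuity of $p$, the integrand tends to zero uniformly. Its support has volume $O(L^d)$, so the right side is $o(n)$.

Apply Lemma 5 conditionally on $D$. Then let $\eta\to0$ and use Lemma 6. QED.

For a fixed set, the exponent $(d-1)/2$ is a true threshold.

**Theorem 4.** *Let $D$ be a box in the interior of $B$, and let $\alpha>0$. There is $c>0$ such that the following holds for large $N$. For every estimator of $P(D)$ there is a density with $p\ge1/2$ and $\|p\|_{C^\alpha}\le2$ under which the error is at least $cN^{-(1+\alpha)/(2\alpha+d+4)}$ with probability at least $1/4$.*

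**Proof:** Use coordinates $(x_1,x')$ in which one face of $D$ lies in $x_1=0$, with $D$ on the side $x_1<0$. Let $f_1\ge0$ be a bump supported inside that face. Let $f\in C_c^\infty(\mathbb R)$ satisfy $\hat f(t)=O(|t|^s)$ and $\int_{-\infty}^0f\ne0$. Compare the densities $1$ and $1+e$, where
$$e(x)=c_1a^\alpha f(x_1/a)f_1(x'),\qquad a=N^{-1/(2\alpha+d+4)}.$$
By (2) and $|k|\ge|k_1|$, we have $\|Ae\|^2\le Cc_1^2a^{2\alpha+2s+1}=Cc_1^2/N$. For small $c_1$, both densities are admissible and the laws of the data are within $1/2$ in total variation. The two values of $P(D)$ differ by a constant times $a^{1+\alpha}$. Le Cam's two-point argument completes the proof. QED.

At $\alpha=(d-1)/2$ this lower bound equals the rate in (1), and for smaller $\alpha$ it is slower. We do not claim that least squares is optimal for kernels that are much smoother than the threshold.

## 6 Conclusion

Non-negativity alone is enough for inference about state prices with several factors. The least squares error is asymptotically normal, its bias is negligible, and its variance depends only on the kernel along the boundary of the set being priced. Its rate improves with the number of factors.

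The results are proved in the white noise model, for sets whose boundary stays where the kernel is positive. Three cases are left open: finitely many quotes with non-Gaussian errors, fixed sets in even dimensions $d\ge4$, and sets such as full orthants that reach the edge of the support. The constant $c_d$ is identified as a limiting variance but is not computed in closed form.
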